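# Katalyst through the Proximal Gap: A Short Proof for Non-Convex Finite Sums with a Large Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Katalyst, due to Chen, Xu, Hu and Yang, is an SVRG-type method for minimizing an average of $n$ functions that are $L$-smooth and $\mu$-weakly convex, plus a non-smooth convex function. Their main theorem says that it finds a nearly stationary point with $\widetilde O((\mu n+\sqrt{n\mu L})/\epsilon^2)$ component gradients. We give a short proof for the same method and parameters, which includes the analysis of the inner solver and uses only textbook facts. The proof follows one quantity, the gap between the objective and its Moreau envelope. Each stage lowers the objective by half of this gap in expectation, and the gap bounds both error measures in the theorem. The argument also improves the constant and shows that the factor $\log(1/\epsilon)$ can be removed for every convex regularizer.

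## 1. Introduction

We consider the composite finite-sum problem

$$
\min_{x\in\mathbb R^d}\ \phi(x):=\frac1n\sum_{i=1}^n f_i(x)+\psi(x).\tag{1}
$$

Here $\psi$ is closed and convex. Each $f_i$ is $L$-smooth and $\mu$-weakly convex, meaning that $f_i+\frac\mu2\|\cdot\|^2$ is convex. Katalyst (Chen et al., 2019) runs Katyusha (Allen-Zhu, 2017) on a sequence of proximal subproblems. When the condition number $L/\mu$ is at least of order $n$, it needs $\widetilde O(\sqrt{nL\mu}/\epsilon^2)$ component gradients.

The original proof quotes Katyusha's one-iteration inequality. It then bounds the error of a stage by two terms, the global optimality gap and a squared distance. Recovering the theorem from this bound takes four further devices:

- a lemma that reabsorbs the distance term;
- a separate monotonicity property of Katyusha;
- summation by parts, together with an accuracy that increases from stage to stage;
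- Lipschitz continuity of the gradient of the Moreau envelope $\phi_\gamma$, to pass from one iterate to the next.

We show that all four can be dropped. The initial error of the subproblem centered at $x$ is exactly the *proximal gap* $\phi(x)-\phi_\gamma(x)$. A solver that halves this error therefore lowers $\phi$ by half the gap, and so the gaps are summable. Strong convexity bounds both error measures by the gap, which proves the theorem. We also prove the one-iteration inequality, by a single chain of estimates. Table 1 compares the analyses.

**Table 1.** Analyses of proximal-point methods for (1).

| Analysis | Error of a stage is bounded by | Inner solver | $\epsilon$ in the logarithm | $\psi$ |
|---|---|---|---|---|
| RepeatSVRG (Allen-Zhu, 2018) | an absolute tolerance | quoted | yes | general |
| RapGrad (Lan & Yang, 2019) | distances involving $n$ auxiliary points | proved | no | indicator |
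| Katalyst (Chen et al., 2019) | global gap and a distance | key inequality quoted | yes, unless $\psi=0$ | general |
| Katalyst (this paper) | the proximal gap | proved | no (Theorem 2) | general |

A typical instance, discussed by Chen et al., is regression with a smooth convex loss and the penalty $\lambda\sum_j\log(1+|x_j|)$. This penalty equals $\lambda\|x\|_1$ minus a convex $\lambda$-smooth function. Hence $\mu=\lambda$, and light regularization gives a large condition number.

## 2. Related Work

The variance-reduced gradient used below is that of Johnson & Zhang (2013). Applying an accelerated convex solver to regularized subproblems of a non-convex problem goes back at least to Agarwal et al. (2017), Carmon et al. (2018) and Paquette et al. (2018). Allen-Zhu (2018, Section 2.1) outlines a composite version, RepeatSVRG. That outline is brief, but it quotes the solver's rate, fixes $\epsilon$ in advance, and relies on a separate perturbation result (Lemma 4.1 there). Lan & Yang (2019) showed, for constrained smooth problems, that the number of inner iterations can be independent of $\epsilon$. Their method stores $n$ auxiliary points, whose errors must be tracked across stages.

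The proximal gap is a standard tool for bundle methods; see Díaz & Grimmer (2023). Liao & Zheng (2025) use it for a weakly convex bundle method and show that it controls Moreau stationarity. Our observation is that this quantity alone carries the outer analysis of Katalyst.

Lemma 2 below, its variance bound, and the geometric weighting within an epoch are due to Allen-Zhu (2017). His Theorem 2.1 is also a relative-error bound, for different parameters. We arrange the proof of Lemma 2 around a linearized model, in the manner of Tseng (2008) and Lan et al. (2019).

## 3. Katalyst

Put $\gamma=1/(2\mu)$, $\hat L=L+\mu$ and $\kappa=\hat L/\mu\ge1$. The Moreau envelope is

$$
\phi_\gamma(x)=\min_u\ \{\phi(u)+\mu\|u-x\|^2\},
$$

and the minimizer is $\operatorname{prox}_{\gamma\phi}(x)$. Stationarity is measured by $\nabla\phi_\gamma(x)=2\mu\,(x-\operatorname{prox}_{\gamma\phi}(x))$; see Davis & Drusvyatskiy (2019).

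We use two standard inequalities. If $H$ is closed and $\sigma$-strongly convex with minimizer $u_*$, then

$$
H(u)-H(u_*)\ge\tfrac\sigma2\|u-u_*\|^2.\tag{2}
$$

If $H$ is convex and $\hat L$-smooth on $\mathbb R^d$, then (Nesterov, 2004, Theorem 2.1.5)

$$
\tfrac1{2\hat L}\|\nabla H(u)-\nabla H(v)\|^2\le H(u)-H(v)-\langle\nabla H(v),u-v\rangle\le\tfrac{\hat L}2\|u-v\|^2.\tag{3}
$$

### 3.1. Algorithm

Stage $s$ works on $F_s=\phi+\mu\|\cdot-x_{s-1}\|^2$, whose minimizer is $z_s=\operatorname{prox}_{\gamma\phi}(x_{s-1})$. Write $F_s=\hat f+\hat\psi$, where $\hat f=\frac1n\sum_i\hat f_i$ and

$$
\hat f_i=f_i+\tfrac\mu2\|\cdot-x_{s-1}\|^2,\qquad \hat\psi=\psi+\tfrac\mu2\|\cdot-x_{s-1}\|^2 .
$$

Each $\hat f_i$ is convex and $\hat L$-smooth, and $\hat\psi$ is $\mu$-strongly convex. The parameters are those of Chen et al.:

$$
\tau_1=\min\Big\{\sqrt{\tfrac n{3\kappa}},\tfrac12\Big\},\quad
\eta=\frac1{3\tau_1\hat L},\quad
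\theta=1+\eta\mu,\quad
m=\Big\lceil\frac{\log(2\tau_1+2/\theta-1)}{\log\theta}\Big\rceil+1 .
$$

We abbreviate $b=\frac12-\tau_1$ and $W=\sum_{t=0}^{m-1}\theta^t$.

> **Algorithm 1: Katalyst.** Start from $x_0\in\operatorname{dom}\psi$.
>
> 1. For $s=1,\dots,S+1$, set $x_s=\text{Katyusha}(F_s,x_{s-1},K_s)$.
> 2. Independently draw $\tau\in\{0,\dots,S\}$ with probability proportional to $(\tau+1)^\alpha$, and return $x_{\tau+1}$.

> **Algorithm 2: Katyusha$(\hat f+\hat\psi,\tilde x^0,K)$.** Set $y_0=\zeta_0=\tilde x^0$. For $k=0,\dots,K-1$:
>
> 1. For $j=km,\dots,km+m-1$, draw a fresh uniform $i\in\{1,\dots,n\}$ and set
> $$
> \begin{aligned}
> v_j&=\tau_1\zeta_j+\tfrac12\tilde x^k+b\,y_j,\\
> g_j&=\nabla\hat f(\tilde x^k)+\nabla\hat f_i(v_j)-\nabla\hat f_i(\tilde x^k),\\
> \zeta_{j+1}&=\arg\min_u\ \langle g_j,u\rangle+\hat\psi(u)+\tfrac1{2\eta}\|u-\zeta_j\|^2,\\
> y_{j+1}&=\arg\min_u\ \langle g_j,u\rangle+\hat\psi(u)+\tfrac{3\hat L}2\|u-v_j\|^2.
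> \end{aligned}
> $$
> 2. Set $\tilde x^{k+1}=W^{-1}\sum_{t=0}^{m-1}\theta^t y_{km+t+1}$.
>
> Return $\tilde x^K$.

The pseudocode printed by Chen et al. omits the regularizer from the $y$-update. This is a misprint: the term is present in the Katyusha update whose analysis they quote, and the theorem is false without it (Appendix B).

**Assumption 1.** Each $f_i$ is $L$-smooth and $\mu$-weakly convex, $\psi$ is proper, closed and convex, and $\phi(x_0)-\inf\phi\le\Delta_\phi$.

Complexity bounds follow the convention of Chen et al.: $\alpha$ and $\Delta_\phi$ are constants and $\epsilon$ is small. An explicit count is given in (8).

**Theorem 1.** *Under Assumption 1, let $\alpha\ge0$ and $K_s=\lceil\log D_s/(m\log\theta)\rceil$, for any numbers $D_s\ge D:=\max\{24\kappa,2\kappa^3\}$. Then*

$$
\max\Big\{\mathrm E\|\nabla\phi_\gamma(x_{\tau+1})\|^2,\ L^2\,\mathrm E\|x_{\tau+1}-z_{\tau+1}\|^2\Big\}\le\frac{16\mu\Delta_\phi(\alpha+1)}{S+1}.\tag{4}
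$$

*For $D_s=\max\{D,\,8L^2s/\mu^2\}$, the number of component gradients needed to bring the left side down to $\epsilon^2$ is*

$$
N(\epsilon)=
\begin{cases}
O\Big((\mu n+\sqrt{n\mu L})\,\epsilon^{-2}\log\frac L{\mu\epsilon}\Big), & n\ge\frac{3L}{4\mu},\\[1ex]
O\Big(\sqrt{n\mu L}\;\epsilon^{-2}\log\frac L{\mu\epsilon}\Big), & n\le\frac{3L}{4\mu}.
\end{cases}
$$

The accuracy does not have to increase with $s$, which gives the following improvement.

**Theorem 2.** *With $D_s=D$ for all $s$, the same guarantee costs $O\big((\mu n+\sqrt{n\mu L})\,\epsilon^{-2}\log(2\kappa)\big)$ component gradients, for every $\psi$. If $\psi=0$, this order of cost also yields $\mathrm E\|\nabla\phi(x_{\tau+1})\|^2\le\epsilon^2$.*

**Remark.** Theorem 1 contains Theorem 1 of Chen et al., which has $34+48/\min\{\alpha,1\}$ in place of $16$. Theorem 2 contains their Theorem 2, which treats only $\psi=0$.

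### 3.2. Analysis

We begin with the arithmetic of the parameters. Put

$$
\delta=\theta-1=\frac1{3\kappa\tau_1},\qquad q=2-2b\theta=1+2\tau_1-2b\delta .
$$

The number $q$ will be the contraction factor of one epoch.

**Lemma 1.** *We have $\delta\le\frac23$ and $1+\tau_1\le q\le\theta^m\le4$. Moreover $q\ge\theta^{2m/3}$, unless $n=1$ and $\tau_1<\frac12$.*

*Proof.* If $\tau_1=\frac12$, then $q=2$, $\delta\le\frac23$ and $\theta^4\le(5/3)^4<q^3$. Otherwise $n\delta=\tau_1<\frac12$, so $q\ge1+(2n-1)\delta\ge1+\tau_1$. For $n\ge2$ this also gives $q\ge1+3\delta\ge\theta^2$.

Since $q/\theta=2\tau_1+2/\theta-1$, we have $m=\lceil r\rceil$ with $r=\log_\theta q$. Hence $q\le\theta^m\le\theta q\le4$. Outside the excluded case $r\ge\frac43$, and then $\lceil r\rceil\le\frac32r$. ∎

All that we need from the inner solver is a relative-error bound, proved in Appendix A.

**Theorem 3 (One call of Katyusha).** *Let $F=\frac1n\sum_i\hat f_i+\hat\psi$, with each $\hat f_i$ convex and $\hat L$-smooth, and $\hat\psi$ closed and $\mu$-strongly convex. For $\tilde x^0\in\operatorname{dom}\hat\psi$, Algorithm 2 satisfies*

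$$
\mathrm E F(\tilde x^K)-\min F\le4\,\theta^{-2mK/3}\big(F(\tilde x^0)-\min F\big).
$$

**Proof of Theorems 1 and 2.** Each iterate takes finitely many values, all in $\operatorname{dom}\psi$, so every expectation below is finite. Define the proximal gap

$$
\Gamma_s=\phi(x_s)-\phi_\gamma(x_s)=F_{s+1}(x_s)-\min F_{s+1}\ge0 .
$$

**Summability of the gaps.** Let $\rho=4D^{-2/3}$, so that $\rho\le\min\{\frac12,\,4/\kappa^2\}$. Since $\theta^{mK_s}\ge D$, Theorem 3, applied conditionally on $x_{s-1}$, gives

$$
\mathrm E[F_s(x_s)-\min F_s]\le\rho\,\mathrm E\Gamma_{s-1}.\tag{5}
$$

Now $F_s(x_s)\ge\phi(x_s)$ and $\min F_s=\phi(x_{s-1})-\Gamma_{s-1}$. Therefore

$$
\tfrac12\mathrm E\Gamma_{s-1}\le\mathrm E\phi(x_{s-1})-\mathrm E\phi(x_s).
$$

Sum over $s=1,\dots,S+1$ and use $\Gamma_{S+1}\le\phi(x_{S+1})-\inf\phi$ to get

$$
\sum_{s=0}^{S+1}\mathrm E\Gamma_s\le2\Delta_\phi.\tag{6}
$$

**Convergence of both measures.** Apply (2) to the $\mu$-strongly convex functions $F_{s+1}$ and $F_s$ at the point $x_s$, using (5) for the latter:

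$$
\begin{aligned}
\|\nabla\phi_\gamma(x_s)\|^2&=4\mu^2\|x_s-z_{s+1}\|^2\le8\mu\,\Gamma_s,\\
L^2\,\mathrm E\|x_s-z_s\|^2&\le\frac{2L^2\rho}{\mu}\,\mathrm E\Gamma_{s-1}\le8\mu\,\mathrm E\Gamma_{s-1}.
\end{aligned}\tag{7}
$$

By (6), each left side has expected sum at most $16\mu\Delta_\phi$ over $s=1,\dots,S+1$. Each value of $\tau$ has probability at most

$$
\frac{(S+1)^\alpha}{\int_0^{S+1}t^\alpha\,dt}=\frac{\alpha+1}{S+1}.
$$

This proves (4).

If $\psi=0$, optimality of $z_s$ gives $\nabla\phi(z_s)=\nabla\phi_\gamma(x_{s-1})$. Then (7) yields

$$
\mathrm E\|\nabla\phi(x_s)\|^2\le2L^2\,\mathrm E\|x_s-z_s\|^2+2\,\mathrm E\|\nabla\phi_\gamma(x_{s-1})\|^2\le32\mu\,\mathrm E\Gamma_{s-1}.
$$

So $\mathrm E\|\nabla\phi(x_{\tau+1})\|^2$ is at most four times the right side of (4).

**Gradient complexity.** Stage $s$ uses at most $(n+2m)K_s$ component gradients. As $\theta^m\le4\le D_s$, we have $K_s\le2\log D_s/(m\log\theta)$. Lemma 1 gives $m\log\theta\ge\log(1+\tau_1)\ge\tau_1/2$ and $\log\theta\ge\delta/2$. Also $n/\tau_1=\max\{2n,\sqrt{3n\kappa}\}$ and $1/\delta\le\sqrt{3n\kappa}$. Thus

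$$
(n+2m)K_s\le4\Big(\frac n{\tau_1}+\frac2\delta\Big)\log D_s\le\big(8n+12\sqrt{3n\kappa}\big)\log D_s.\tag{8}
$$

By (4), $S+1=\lceil16\mu\Delta_\phi(\alpha+1)/\epsilon^2\rceil$ stages suffice, and four times as many suffice for the claim about $\nabla\phi$. Finally, $\mu\sqrt{n\kappa}\le\mu n+\sqrt{n\mu L}$, and $\mu n\le\sqrt{n\mu L}$ when $n\le3L/(4\mu)$. Summing (8) with the two choices of $D_s$ gives the stated complexities. ∎

## 4. Conclusion

The guarantee for Katalyst follows from two facts: Katyusha reduces the error of a subproblem by a prescribed factor, and the initial errors of the subproblems have expected sum at most $2\Delta_\phi$. The output weights enter only through their largest probability. The non-smooth term plays no role in the outer argument, which is why it needs no extra factor $\log(1/\epsilon)$.

## A. Proof of Theorem 3

Let $z$ minimize $F$, and put $G=F-F(z)\ge0$. Write

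$$
Y_j=\mathrm E\,G(y_j),\qquad X_k=\mathrm E\,G(\tilde x^k),\qquad R_j=\frac{\tau_1}{2\eta}\,\mathrm E\|\zeta_j-z\|^2 .
$$

**Lemma 2.** *For every iteration $j$ of epoch $k$,*

$$
Y_{j+1}+\theta R_{j+1}\le bY_j+R_j+\tfrac12X_k.\tag{9}
$$

*Proof.* Condition on the past, and write $v=v_j$ and $\tilde x=\tilde x^k$. Define

$$
e=g_j-\nabla\hat f(v),\qquad B(u)=\hat f(u)-\hat f(v)-\langle\nabla\hat f(v),u-v\rangle\ge0 .
$$

The vector $e$ is $\nabla\hat f_i(v)-\nabla\hat f_i(\tilde x)$ minus its mean. So $\mathrm Ee=0$, and the left half of (3), averaged over $i$, gives $\mathrm E\|e\|^2\le2\hat L\,B(\tilde x)$.

Consider the model

$$
\ell(u)=G(u)-B(u)+\langle e,u-v\rangle .
$$

Up to a term independent of $u$, it equals $\langle g_j,u\rangle+\hat\psi(u)$, the $\mu$-strongly convex function that appears in both updates. Let $p=\tau_1\zeta_{j+1}+\frac12\tilde x+by_j$, so that $p-v=\tau_1(\zeta_{j+1}-\zeta_j)$. Then

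$$
\begin{aligned}
G(y_{j+1})-\frac{\|e\|^2}{4\hat L}
&\le\ell(y_{j+1})+\tfrac{3\hat L}2\|y_{j+1}-v\|^2\\
&\le\ell(p)+\tfrac{3\hat L}2\|p-v\|^2\\
&\le b\,\ell(y_j)+\tfrac12\ell(\tilde x)+\tau_1\Big[\ell(\zeta_{j+1})+\tfrac1{2\eta}\|\zeta_{j+1}-\zeta_j\|^2\Big]\\
&\le b\,\ell(y_j)+\tfrac12\ell(\tilde x)+\tau_1\Big[\ell(z)+\tfrac1{2\eta}\|z-\zeta_j\|^2-\tfrac\theta{2\eta}\|z-\zeta_{j+1}\|^2\Big].
\end{aligned}
$$

The four steps use, in order:

1. the right half of (3), and $-\langle e,w\rangle\le\|e\|^2/(4\hat L)+\hat L\|w\|^2$;
2. the definition of $y_{j+1}$;
3. convexity of $\ell$, and $3\hat L\tau_1=1/\eta$;
4. inequality (2) for the $(\theta/\eta)$-strongly convex function minimized by $\zeta_{j+1}$.

The points $u=y_j,\tilde x,z$ do not depend on $i$, so $\mathrm E\,\ell(u)=G(u)-B(u)$ at each of them. The term $-\frac12B(\tilde x)$ absorbs $\mathrm E\|e\|^2/(4\hat L)$. Drop the other two terms in $B$, use $G(z)=0$, and take full expectations to obtain (9). ∎

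**Proof of Theorem 3.** With $V_j=bY_j+R_j$, inequality (9) reads

$$
\theta V_{j+1}+\tfrac q2Y_{j+1}\le V_j+\tfrac12X_k .
$$

Multiply the instance $j=km+t$ by $\theta^t$ and sum over $t=0,\dots,m-1$. Convexity gives $WX_{k+1}\le\sum_t\theta^tY_{km+t+1}$, so

$$
\theta^mV_{(k+1)m}+q\,\tfrac W2X_{k+1}\le V_{km}+\tfrac W2X_k .
$$

Since $\theta^m\ge q$, the quantity $V_{km}+\frac W2X_k$ shrinks by a factor of at least $q$ in each epoch.

Initially $Y_0=X_0$, and (2) gives $R_0\le(\tau_1/\delta)X_0$. Also $W\ge1$, and $W=(\theta^m-1)/\delta\ge\tau_1/\delta$ by Lemma 1. Hence $V_0+\frac W2X_0\le2WX_0$, and

$$
X_K\le4q^{-K}X_0.\tag{10}
$$

By Lemma 1 this proves the theorem, except when $n=1$ and $\tau_1<\frac12$.

**A single component.** In the remaining case $\theta=1+\tau_1$ and $q=1+\tau_1+2\tau_1^2\in(\theta,\theta^2]$, so $m=2$. Bound (10) would suffice with twice as many epochs. To keep the prescribed number, we give the second iteration a slightly smaller weight $a$. Write $\tau_1=9h$ and set

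$$
a=1+7h\le\theta,\qquad Q=\theta(1+3h)\ge\theta^{4/3},\qquad c=\frac{1+a}{2(1+\theta)},\qquad P_k=V_{2k}+\frac{1+a}2X_k .
$$

Add (9) at $j=2k$ to $a$ times (9) at $j=2k+1$, and drop $(\theta-a)R_{2k+1}\ge0$. This gives the first line below, and convexity gives the second:

$$
\begin{aligned}
P_k&\ge(1-ab)\,Y_{2k+1}+a\,Y_{2k+2}+a\theta\,R_{2k+2},\\
P_{k+1}&\le c\,Y_{2k+1}+(b+\theta c)\,Y_{2k+2}+R_{2k+2}.
\end{aligned}
$$

Comparing coefficients shows that $QP_{k+1}\le P_k$, because $Q\le a\theta$ and

$$
1-ab-Qc=\frac{213h^2+945h^3}{4+18h}\ge0,\qquad
a-Q(b+\theta c)=\frac{141h^2+1242h^3+2673h^4}{4+18h}\ge0 .
$$

Here $\tau_1/\delta=1$, so $V_0\le\frac32X_0$. It follows that $X_K\le\frac52Q^{-K}X_0\le4\theta^{-2mK/3}X_0$. ∎

**Remark.** Chen et al. state their Theorem 3 with the rate $\theta^{-mK}$. Their epoch inequality contracts the snapshot term only by $\theta^{m-1}$, and their telescoping pays the missing factor $\theta$ once rather than once per epoch. We neither use nor claim that rate. The exponent $2/3$ and the single-component case account for the rounding of $m$. The loss does not affect Theorem 1, since $D\ge\kappa^3$ and (7) needs only $\rho\le4/\kappa^2$.

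## B. The Regularizer in the $y$-Update

Take $n=d=1$, $f_1(x)=x$, $L=\mu=1$, $x_0=0$ and $S=0$, and let $\psi$ be the indicator of $\{0\}$. Then $z_1=0$, every $\zeta_j$ is $0$, and Assumption 1 holds for every $\Delta_\phi>0$.

Without $\hat\psi$, the $y$-update would be $y_{j+1}=(5v_j-1)/6$. By induction $v_j\le0$ and $y_{j+1}\le-\frac16$ for all $j$, so $|x_1-z_1|\ge\frac16$. No bound proportional to $\Delta_\phi$ could then hold.
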